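# The Limit of Optimized Projections for Basis Pursuit over Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized projections adapt a sensing matrix $\mathbf\Psi$ to a given dictionary $\mathbf\Phi$, usually by reducing the mutual coherence or the Babel function of $\mathbf{\Psi\Phi}$. We determine how many measurements such an adaptation can save. We consider a $d\times n$ Gaussian dictionary and noiseless $k$-sparse signals with random support and signs, where $(\ln n)^{20}\ll k\ll n$ and $3k\ln(n/k)\le d\le n$. Without adaptation, Basis Pursuit needs $(2+o(1))k\ln(n/k)$ measurements. We prove that every sensing matrix needs at least $(2(1-d/n)-o(1))k\ln(n/k)$, whatever positive weights are used in the $l_1$ norm. An explicit randomized construction attains this bound when Basis Pursuit is run on the normalized atoms of $\mathbf{\Psi\Phi}$. The optimal saving is therefore asymptotically the fraction $d/n$. For the unweighted $l_1$ norm and $d/n$ bounded away from zero, the optimal saving is asymptotically between $d/(6n)$ and $d/n$.

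**Keywords:** Optimized projections, Basis Pursuit, Babel function, phase transition.

## 1. Introduction

In compressed sensing, the signal class usually dictates the dictionary, while the sensing matrix can be chosen. Elad (2007) proposed to choose it so that the product $\mathbf D=[\mathbf d_1,\dots,\mathbf d_n]$ of the two is incoherent. Incoherence can be measured by the Babel function
$$B(p)=\max_{|\Lambda|=p}\ \max_{i\notin\Lambda}\sum_{j\in\Lambda}\frac{|\langle\mathbf d_i,\mathbf d_j\rangle|}{\|\mathbf d_i\|\|\mathbf d_j\|},$$
whose first value $B(1)$ is the mutual coherence. If $B(k-1)+B(k)<1$, then Basis Pursuit (BP) on the normalized atoms recovers all $k$-sparse vectors (Tropp, 2004). This led Li and Lin (2018) to minimize $B(p)$ directly over the sensing matrix. They tested their method on Gaussian dictionaries.

These criteria are surrogates for the real objective, which is recovery from few measurements. We study that objective itself and ask how much the best sensing matrix improves on a random one.

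### 1.1. Compressed Sensing: The Design Problem

Let $\mathbf\Phi\in\mathbb R^{d\times n}$ be given, let $\mathbf\Psi\in\mathbb R^{m\times d}$, and put $\mathbf D=\mathbf{\Psi\Phi}$. For weights $w_i>0$, BP estimates a coefficient vector $\alpha$ by solving
$$\min_{\alpha'}\ \sum_{i=1}^n w_i|\alpha'_i|\quad s.t.\quad \mathbf D\alpha'=\mathbf D\alpha. \tag{1}$$
*Plain BP* uses $w_i=1$. *Normalized BP* uses $w_i=\|\mathbf d_i\|$, and is the version to which the Babel guarantee applies. They coincide when $\mathbf D$ has unit columns.

We say that $\alpha$ is recovered if it is the unique solution of (1). This depends only on the support and signs of $\alpha$. We therefore count the recovered *$k$-sparse sign vectors*, that is, vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. Let $m_{\rm plain}(\mathbf\Phi,k)$ and $m_{\rm norm}(\mathbf\Phi,k)$ be the least $m$ for which some $\mathbf\Psi$ lets the respective version recover at least half of them. The matrix $\mathbf\Psi$ may depend arbitrarily on $\mathbf\Phi$.

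### 1.2. Previous Work

Elad (2007), Duarte-Carvajalino and Sapiro (2009), Lin et al. (2018) and Li and Lin (2018) give algorithms for optimizing incoherence. These works do not determine what the best sensing matrix could achieve in recovery.

If $\mathbf\Phi$ is Gaussian and $\mathbf\Psi$ is independent of it with full row rank, then $\ker\mathbf D$ is uniformly distributed. For $1\ll k\ll n$, plain BP then has its phase transition at $(2+o(1))k\ln(n/k)$ measurements (Donoho and Tanner, 2009; Amelunxen et al., 2014). The Gaussian transition is also observed for many deterministic frames (Monajemi et al., 2013). Related universality theorems are proved by Dudeja et al. (2022) and in arXiv:2612.44452. They assume regularity of the matrix, which an optimized matrix need not have. Donoho and Tanner (2010) raise the question of finding ensembles with better transitions.

Lower bounds of order $k\ln(n/k)$ hold for arbitrary matrices if BP must recover *all* sparse vectors (Linial and Novik, 2006; Foucart et al., 2010), or if recovery must be stable (Do Ba et al., 2010). Neither covers exact recovery of typical signals.

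### 1.3. Contributions

For Gaussian dictionaries, in the regime stated in the abstract, we prove the following.

1. No sensing matrix and no choice of weights saves asymptotically more than the fraction $d/n$ of the measurements. This includes the global minimizers of the Babel function. In particular, a random sensing matrix is asymptotically optimal when $d=o(n)$. To our knowledge, no lower bound with a logarithmic factor was known for typical exact recovery by BP with an arbitrarily adapted sensing matrix.
2. The bound is attained for normalized BP. For plain BP, a construction with orthonormal rows saves the fraction $d/(6n)-o(1)$ when $d/n$ is bounded away from zero.

## 2. Minimizing the Number of Measurements

In this section, we state the results and the standard tools. Throughout the paper, $\mathbf\Phi$ has independent $N(0,1)$ entries, $d\le n$, and $n\to\infty$ with
$$n/k\to\infty,\qquad k/(\ln n)^{20}\to\infty. \tag{2}$$
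We write
$$L=\ln(n/k),\qquad \gamma=1-d/n,$$
and fix $\epsilon\in(0,1)$. "With high probability" means with probability tending to one.

**Theorem 1** *Assume (2). With high probability, the following holds simultaneously for all $m\le(2\gamma-\epsilon)kL$, all $\mathbf\Psi\in\mathbb R^{m\times d}$ and all positive weights: at most an $\epsilon$ fraction of the $k$-sparse sign vectors $\alpha$ are solutions of (1).*

**Theorem 2** *Assume (2) and $d\ge3kL$. The randomized sensing matrix (11) has at most $(2\gamma+\epsilon)kL$ rows. With high probability, for all but an $o(1)$ fraction of the supports $S$ of size $k$, normalized BP recovers every vector supported on $S$.*

**Theorem 3** *Assume (2) and that $d/n$ is bounded away from zero. The recovery conclusion of Theorem 2 holds for plain BP with a randomized sensing matrix that has $\lceil(2-\frac{d}{3n}+\epsilon)kL\rceil$ orthonormal rows.*

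Under the respective assumptions, with high probability,
$$\frac{m_{\rm norm}(\mathbf\Phi,k)}{2k\ln(n/k)}=1-\frac dn+o(1),\qquad 1-\frac dn-o(1)\le\frac{m_{\rm plain}(\mathbf\Phi,k)}{2k\ln(n/k)}\le1-\frac d{6n}+o(1).$$
For the ratio $d/n=0.8$ used by Li and Lin (2018), the optimal asymptotic gain for normalized BP is a factor of five. Rescaling the atoms of $\mathbf\Phi$ only changes the weights, so Theorem 1 also covers independent atoms that are uniform on the sphere.

The results are asymptotic and noiseless. We do not determine the exact constant for plain BP, and our constructions do not impose unit columns on $\mathbf D$.

Theorem 1 is proved by studying dual certificates on one support as functions of the signs. Their coordinates are bounded functions in a space of dimension at most $m$. Section 3 shows that the linear parts of such functions have a short description, up to an error of about $1/\sqrt{2L}$. Section 4 shows that, inside the row space of $\mathbf\Phi$, a short description must miss a fraction $\gamma$ of the energy. Comparing the two gives the lower bound. Section 5 contains the constructions.

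### 2.1. Gaussian Tools

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and subscripts such as $\mathbf z_S$ and $\mathbf\Phi_I$ select entries or columns. Gaussian vectors and matrices have independent $N(0,1)$ entries. The width of a set $\mathcal T$ is $\omega(\mathcal T)=\mathbb E\sup_{\mathbf v\in\mathcal T}\langle\mathbf g,\mathbf v\rangle$, with $\mathbf g$ Gaussian.

**Theorem 4** *(Gordon, 1988) If $\mathcal T$ is a set of unit vectors and $\mathbf G$ is Gaussian with $m$ rows, then for $u>0$,*
$$\mathbb P\Big(\inf_{\mathbf v\in\mathcal T}\|\mathbf{Gv}\|\le\sqrt{m-1}-\omega(\mathcal T)-u\Big)\le e^{-u^2/2}.$$

We also use Gaussian concentration and isoperimetry (Ledoux, 2001). In particular, if a set has Gaussian measure at least $1/2$, the points at distance at least $u$ from it have measure at most $e^{-u^2/2}$.

## 3. Linear Parts of Bounded Functions

In this section, $\mathbf s$ is uniform on $\{\pm1\}^k$. The linear part of a function $f$ is $\hat f=\mathbb E[f(\mathbf s)\mathbf s]\in\mathbb R^k$. If $|f|\le1$, then $\|\hat f\|\le1$ by Bessel's inequality.

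Fix $\sigma\in(0,1)$, let $t\ge1$ satisfy $t^2=o(k^{1/20})$, and put
$$\eta=k^{-2/5},\qquad h=\lceil k^{9/10}\rceil,\qquad Q=(1-\sigma^2)^{-1/2}e^{t^2/(1+\sigma)}.$$
Call $\mathbf u\in\mathbb R^k$ *flat* if $\|\mathbf u\|=1$ and $\|\mathbf u\|_\infty\le\eta$. We first construct test functions whose linear part is large compared with their $L^1$ norm.

**Lemma 5** *To every flat $\mathbf u$ one can assign a real function $R_{\mathbf u}$ on $\{\pm1\}^k$ such that, uniformly over flat vectors,*

1. $\mathbb E\,|t\langle\mathbf u,\mathbf s\rangle+R_{\mathbf u}|\le1+o(1)$;
2. $\mathbb ER_{\mathbf u}^2\le Q$;
3. $|\mathbb E[R_{\mathbf u}R_{\mathbf u'}]|=O(k^{-21/20})$ *whenever* $|\langle\mathbf u,\mathbf u'\rangle|\le\eta$.

**Proof** Let $\xi$ be a centered normal variable of variance $\sigma$. Put $\zeta=t+\mathrm i\xi$ and $c_p=\mathbb E\zeta^p$. These moments are real, with $c_0=1$ and $c_1=t$. Define the averaged Riesz product
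$$W(\mathbf s)=\mathbb E_\xi\prod_{l=1}^k(1+\zeta u_ls_l)=\sum_{T\subset\{1,\dots,k\}}c_{|T|}\prod_{l\in T}u_ls_l.$$
Let $R_{\mathbf u}$ be the sum of the terms with $|T|$ odd and at least 3.

*Claim 1.* The function in question is $(W(\mathbf s)-W(-\mathbf s))/2$, so it suffices to bound $\mathbb E|W|$. Write
$$W=P\cdot\mathbb E_\xi\prod_l(1+\mathrm i\xi a_l),\qquad P=\prod_l(1+tu_ls_l),\qquad a_l=\frac{u_ls_l}{1+tu_ls_l}.$$
Since $t\eta\to0$, we have $P>0$, $\max_l|a_l|\to0$ and $\sum_la_l^2\to1$, uniformly in $\mathbf s$ and $\mathbf u$. Also $\mathbb EP=1$. Expanding the logarithm, as in McLeish (1974), gives
$$\prod_l(1+\mathrm i\xi a_l)=\exp\Big(\mathrm i\xi\sum_la_l+\xi^2/2\Big)+o(1)$$
uniformly for bounded $\xi$. For large $k$ and all $\xi$, the product and the exponential both have modulus at most $\exp(\xi^2(1+\sigma)/(4\sigma))$, which has finite expectation. We may therefore take the expectation over $\xi$, keeping a uniform $o(1)$ error.

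The expectation of the exponential is the Fourier transform of a centered Gaussian function, and is positive. Hence $W\ge-o(1)P$ pointwise. Together with $\mathbb EW=1$, this gives $\mathbb E|W|\le1+o(1)$.

*Claim 2.* Let $E_p$ be the elementary symmetric polynomial of degree $p$ in the numbers $b_l=u_lu'_l$. Then
$$\mathbb E[R_{\mathbf u}R_{\mathbf u'}]=\sum_{p\ge3,\ p\text{ odd}}c_p^2E_p,\qquad |E_p|\le\frac{(\sum_l|b_l|)^p}{p!}\le\frac1{p!}. \tag{3}$$
Let $\zeta'$ be an independent copy of $\zeta$. For $0<z<1/\sigma$,
$$\sum_p\frac{c_p^2z^p}{p!}\le\mathbb Ee^{z|\zeta\zeta'|}\le\big(\mathbb Ee^{z|\zeta|^2/2}\big)^2=\frac{e^{zt^2}}{1-z\sigma}. \tag{4}$$
This justifies exchanging sums and expectations. Two Gaussian integrations now give
$$\sum_pc_p^2/p!=\mathbb Ee^{\zeta\zeta'}=\mathbb Ee^{t\zeta-\sigma\zeta^2/2}=Q.$$
Claim 2 follows from (3) with $\mathbf u'=\mathbf u$.

*Claim 3.* Here $|\sum_lb_l|\le\eta$ and $\sum_lb_l^2\le\eta^2$. For complex $z$ we have $|1+zb_l|^2\le\exp(2b_l\operatorname{Re}z+|z|^2b_l^2)$. Thus $|\prod_l(1+zb_l)|\le e^{3/2}$ on the circle $|z|=1/\eta$, and Cauchy's estimate gives $|E_p|\le e^{3/2}\eta^p$.

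Put $p_0=k^{1/20}$. For $p\le p_0$ we have $c_p^2\le(t+\sqrt p)^{2p}\le(4p_0)^p$. These terms contribute $O((p_0\eta)^3)=O(k^{-21/20})$ to (3). By (4) with $z=\sigma^{-1/2}$, the remaining terms contribute at most $z^{-p_0}e^{zt^2}/(1-\sqrt\sigma)=e^{-\Omega(p_0)}$. ∎

A space of small dimension cannot correlate with many nearly orthogonal functions $R_{\mathbf u}$. This yields the following structure.

**Lemma 6** *Fix $\delta>0$, let $m=o(k^{21/20})$, and let $k$ be large. For every linear space $\mathcal F$ of real functions on $\{\pm1\}^k$ with $\dim\mathcal F\le m$, there are at most $k+2mQ/\delta^2$ unit vectors $\mathbf b_a\in\mathbb R^k$ with the following property. If $f\in\mathcal F$ and $|f|\le1$, then some sum $\mathbf y$ of $h$ vectors $\pm\mathbf b_a$, with repetitions allowed, satisfies*
$$\Big\|\hat f-\frac{\mathbf y}{\eta h}\Big\|\le\frac{1+3\delta}{t}.$$

**Proof** Call a flat $\mathbf u$ *exceptional* if the orthogonal projection of $R_{\mathbf u}$ onto $\mathcal F$ has $L^2$ norm greater than $\delta$. Suppose that $\mathbf u_1,\dots,\mathbf u_N$ are exceptional and that $|\langle\mathbf u_a,\mathbf u_b\rangle|\le\eta$ for $a\ne b$. By Lemma 5, the Gram matrix of the $R_{\mathbf u_a}$ has norm at most $Q+O(Nk^{-21/20})$. For an orthonormal basis $(f_j)$ of $\mathcal F$, we obtain
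$$N\delta^2\le\sum_j\sum_a\big(\mathbb E[f_jR_{\mathbf u_a}]\big)^2\le mQ+o(N).$$
Hence $N\le2mQ/\delta^2$. Take a maximal such family and add the $k$ coordinate vectors. These are the $\mathbf b_a$.

Let $\mathbf u$ be any unit vector. If $\max_a|\langle\mathbf u,\mathbf b_a\rangle|\le\eta$, then $\mathbf u$ is flat and not exceptional. Consequently,
$$t\langle\hat f,\mathbf u\rangle=\mathbb E[f\,(t\langle\mathbf u,\mathbf s\rangle+R_{\mathbf u})]-\mathbb E[fR_{\mathbf u}]\le1+2\delta.$$
Otherwise we use $\langle\hat f,\mathbf u\rangle\le1$. In both cases,
$$\langle\hat f,\mathbf u\rangle\le\frac{1+2\delta}t+\frac1\eta\max_a|\langle\mathbf u,\mathbf b_a\rangle|.$$
By the separation theorem, $\hat f$ is within distance $(1+2\delta)/t$ of $\eta^{-1}\operatorname{conv}\{\pm\mathbf b_a\}$.

We finish with Maurey's sampling argument (Pisier, 1981). A point of $\operatorname{conv}\{\pm\mathbf b_a\}$ is the mean of a random vector with values $\pm\mathbf b_a$. The average of $h$ independent copies has mean square error at most $1/h$. Thus some such average adds an error of at most $\eta^{-1}h^{-1/2}\le k^{-1/20}\le\delta/t$. ∎

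## 4. Lower Bound for Every Sensing Matrix

In this section, we prove Theorem 1. Let $\mathcal E$ be the row space of $\mathbf\Phi$. The failure probability in Theorem 4 is too large for a union bound over the descriptions in Lemma 6. Discarding a few directions of $\mathcal E$ makes it much smaller.

**Lemma 7** *Fix $\delta>0$, suppose $\rho=\sqrt\gamma-3\delta>0$, and let $n$ be large. Fix a subspace $\mathcal W\subset\mathbb R^n$ of dimension at most $\delta^2n$ and positive numbers $\tilde a_i$ with $\sum_i\tilde a_i\le n+1$. Define*
$$q(\mathbf v)=\min_{\mathbf y\in\mathcal W}\sum_i(v_i-y_i)^2/\tilde a_i.$$
*For every integer $r\ge1$, with probability at least $1-e^{-\delta^2nr/2}$, there is a subspace $\mathcal E'$ of codimension less than $r$ in $\mathcal E$ on which $q(\mathbf v)\ge\rho^2\|\mathbf v\|^2$.*

**Proof** Let $\mathcal T=\{\mathbf v:\|\mathbf v\|=1,\ q(\mathbf v)\le\rho^2\}$. Split a Gaussian vector as $\mathbf g=\mathbf g'+\mathbf g''$, with $\mathbf g'\in\mathcal W$ and $\mathbf g''\perp\mathcal W$. If $\mathbf v\in\mathcal T$ and $\mathbf y$ attains $q(\mathbf v)$, then
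$$\langle\mathbf g,\mathbf v\rangle=\langle\mathbf g',\mathbf v\rangle+\langle\mathbf g'',\mathbf v-\mathbf y\rangle\le\|\mathbf g'\|+\rho\Big(\sum_i\tilde a_i(g''_i)^2\Big)^{1/2}.$$
Therefore $\omega(\mathcal T)\le\delta\sqrt n+\rho\sqrt{n+1}\le(\sqrt\gamma-2\delta)\sqrt n+1$.

Realize $\mathcal E$ as the kernel of a Gaussian matrix $\mathbf Z$ with $\gamma n$ rows. Let $\mathcal A$ be the set of $\mathbf Z$ such that $\|\mathbf{Zv}\|\ge\delta\sqrt n$ on $\mathcal T$. By Theorem 4, $\mathcal A$ has measure at least $1/2$.

The function $q$ is a quadratic form. If the conclusion fails, its restriction to $\mathcal E$ has at least $r$ eigenvalues below $\rho^2$. Then $\ker\mathbf Z$ contains $r$ orthonormal vectors of $\mathcal T$. Testing on these vectors gives $\|\mathbf Z-\mathbf Z'\|_F\ge\delta\sqrt{nr}$ for every $\mathbf Z'\in\mathcal A$. Gaussian isoperimetry completes the proof. ∎

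**Proof of Theorem 1** We may assume $\gamma\ge\epsilon/2$. Fix $\delta>0$ sufficiently small in terms of $\epsilon$, and put
$$\sigma=1-\delta,\qquad t^2=2\sigma L,\qquad r=\lceil k^{19/20}\rceil,\qquad M=\lfloor k+4kLQ/\delta^2\rfloor.$$
By (2), Lemma 6 applies to every $m\le2kL$ and produces at most $M$ vectors. Since $Q=O((n/k)^{2\sigma/(1+\sigma)})$ and $\sigma<1$, we have $M=o(n)$.

*Step 1: an event depending only on $\mathbf\Phi$.* Consider all triples consisting of

- a set $H\subset\{1,\dots,n\}$ of size $\lceil\delta^2n/2\rceil$;
- a vector $\tilde{\mathbf a}\in\{1/n,2/n,\dots,n\}^n$ with sum at most $n+1$;
- a matrix $\mathbf C\in\mathbb Z^{n\times M}$, each row of which is a sum of $h$ signed coordinate vectors.

To each triple associate
$$\mathcal W=\operatorname{span}\{\mathbf e_i:i\in H\}+\operatorname{range}(\operatorname{diag}(\tilde{\mathbf a})\mathbf C).$$
Its dimension is at most $\delta^2n$. The number of triples is at most $2^nn^{2n}(2M)^{hn}=e^{o(nr)}$, by (2). Thus, with high probability, the conclusion of Lemma 7 holds for all triples.

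Fix such a $\mathbf\Phi$. Suppose that, for some $\mathbf\Psi$ with $m\le2kL$ rows and some weights, more than an $\epsilon$ fraction of the sign vectors solve (1). We will show that $m>(2\gamma-\epsilon)kL$.

*Step 2: choice of a support.* Let $H$ index the $\lceil\delta^2n/2\rceil$ largest weights. Let $w_0$ be the smallest weight in $H$, and put $a_i=\min\{w_i,w_0\}$. Rescale all weights so that $\sum_ia_i=n$. Then $a_i\le w_0\le2/\delta^2$. Put $\tilde a_i=\lceil na_i\rceil/n$.

Let $\mathcal V\subset\mathcal E$ be the row space of $\mathbf D$, and let $\ell_i$ be the diagonal entries of its orthogonal projector. Then
$$\sum_i\ell_i\le m,\qquad v_i^2\le\ell_i\|\mathbf v\|^2\quad(\mathbf v\in\mathcal V). \tag{5}$$
The numbers $\varphi_i=(2a_i-n\ell_i/m)_+$ lie in $[0,4/\delta^2]$, have average at least 1, and satisfy
$$a_i^2\ge n\ell_i\varphi_i/m. \tag{6}$$
By Chebyshev's inequality, all but $o(1)$ of the supports satisfy $\sum_{l\in S}\varphi_l\ge(1-\delta)k$. On at least an $\epsilon/2$ fraction of the supports, at least an $\epsilon/2$ fraction of the sign patterns solve (1). Choose $S$ with both properties. For notational convenience, label it $\{1,\dots,k\}$.

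*Step 3: the dual certificates.* For each successful pattern $\mathbf s$, the KKT conditions give $\mathbf v(\mathbf s)\in\mathcal V$ with
$$|v_i(\mathbf s)|\le w_i\quad\text{for all }i,\qquad v_l(\mathbf s)=w_ls_l\quad\text{for }l\in S.$$
For every other pattern, use the certificate of a nearest successful pattern in Hamming distance. If the mean of this distance is $\mu$, the bounded differences inequality gives $\epsilon/2\le e^{-2\mu^2/k}$. Hence $\mu=O(\sqrt k)$.

Define $\mathbf X=\mathbb E[\mathbf v(\mathbf s)\mathbf s^T]\in\mathbb R^{n\times k}$. Its columns lie in $\mathcal V$. The functions $v_i(\cdot)$ span a space of dimension at most $m$, and $|v_i/\tilde a_i|\le1$ for $i\notin H$. Applying Lemma 6 to these functions gives a matrix $\mathbf C$ as in Step 1 and a decomposition
$$\mathbf X=\mathbf Y+\mathbf U,\qquad\operatorname{range}(\mathbf Y)\subset\mathcal W,\qquad\|\mathbf U_{i,:}\|\le\tilde a_i(1+3\delta)/t.$$
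Here the rows indexed by $H$ are placed entirely in $\mathbf Y$.

Take the corresponding subspace $\mathcal E'$ from Lemma 7. Let $\mathbf\Pi$ be the orthogonal projector onto $\{\mathbf u\in\mathbb R^k:\mathbf{Xu}\in\mathcal E'\}$, which has codimension less than $r$. Summing the inequality of Lemma 7 over the columns of $\mathbf{X\Pi}$ gives
$$(\sqrt\gamma-3\delta)^2\|\mathbf{X\Pi}\|_F^2\le\sum_i\frac{\|\mathbf U_{i,:}\mathbf\Pi\|^2}{\tilde a_i}\le\frac{(1+3\delta)^2(n+1)}{t^2}. \tag{7}$$

*Step 4: the energy needed for recovery.* For $l\in S$, put $\mathbf x_l=\mathbf X_{l,:}^T/w_l$. Then $\|\mathbf x_l\|\le1$ and $\sum_l\langle\mathbf x_l,\mathbf e_l\rangle=k-2\mu$. It follows that
$$\sum_{l\in S}\|\mathbf x_l-\mathbf e_l\|^2\le4\mu=o(k),\qquad\sum_{l\in S}\|\mathbf{\Pi e}_l-\mathbf e_l\|^2<r=o(k).$$
For all but $o(k)$ indices $l\in S$, we therefore have
$$(\mathbf{X\Pi})_{ll}=w_l\langle\mathbf x_l,\mathbf{\Pi e}_l\rangle\ge(1-\delta)a_l.$$
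By (5) and (6), the corresponding column of $\mathbf{X\Pi}$ has squared norm at least $(1-\delta)^2n\varphi_l/m$. Since the $\varphi_l$ are bounded,
$$\|\mathbf{X\Pi}\|_F^2\ge(1-\delta)^2(1-2\delta)\,nk/m. \tag{8}$$
Combining (7) and (8) with $t^2=2(1-\delta)L$ gives $m\ge(2\gamma-O(\delta))kL$, with an absolute implied constant. This exceeds $(2\gamma-\epsilon)kL$ when $\delta$ is small. ∎

## 5. Construction of the Sensing Matrices

In this section, we prove Theorems 2 and 3. The choice of $\mathbf\Psi$ allows us to prescribe up to $d$ columns of $\mathbf D$. We arrange these columns so that their coefficients are cheap to recover.

We use the standard null space criterion: every vector supported on $S$ is recovered if
$$\sum_{i\in S}w_i|z_i|<\sum_{i\notin S}w_i|z_i|\qquad\text{for all nonzero }\mathbf z\in\ker\mathbf D.$$
As in Rudelson and Vershynin (2008) and Chandrasekaran et al. (2012), we verify it through Theorem 4 and the following estimate. For $|S|=k$ and $b\ge0$,
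$$\omega\big(\{\mathbf z\in\mathbb R^n:\|\mathbf z\|\le1,\ \|\mathbf z_{S^c}\|_1\le b\}\big)\le b\sqrt{2L}+\sqrt{2k}. \tag{9}$$
Indeed, on this set,
$$\langle\mathbf g,\mathbf z\rangle\le b\sqrt{2L}+\Big(\|\mathbf g_S\|^2+\sum_{i\notin S}(|g_i|-\sqrt{2L})_+^2\Big)^{1/2},$$
and each term of the last sum has mean at most $e^{-L}=k/n$.

### 5.1. The Prescribed Atoms

We divide the atoms into nearly low-dimensional groups, so that a random support rarely meets a group twice. Replacing points by clusters has been used to construct centrally symmetric polytopes with many faces (Barvinok et al., 2013).

**Lemma 8** *There is an injective matrix $\mathbf F$ with $n$ columns of norm $1+o(1)$ and with $\|\mathbf F\|^2=o(n/(kL))$, such that all but $o(1)$ of the supports $S$ of size $k$ have the following properties.*

1. *For every index set $I$ and every $\mathbf z$ supported on $I$,*
$$\|\mathbf z_S\|_1-\|\mathbf z_{S^c}\|_1\le\big(\sqrt{|S\cap I|}+\sqrt{k/L}\big)\|\mathbf{Fz}\|.$$
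2. *The set $\mathcal K_S=\{\mathbf{Fz}:\|\mathbf{Fz}\|\le1,\ \|\mathbf z_{S^c}\|_1\le\|\mathbf z_S\|_1+\sqrt k\}$ has width $O(k^{1/2}L^{1/4})$.*

**Proof** Put
$$\Delta=\lceil\sqrt L\rceil+1,\quad N=\lceil e^{\sqrt L}\rceil,\quad\theta=\frac1{2\Delta^2N^4},\quad\nu=\frac\theta{\sqrt L},\quad R=\frac{L^2}{\nu^2}.$$
Then $\ln R=O(\sqrt L)$. Partition the indices into $O(kR)$ groups of size at most $n/(kR)$.

Normalize the $N^{\Delta-1}\ge n/k$ vectors of $\{1\}\times\{1,\dots,N\}^{\Delta-1}$. Before normalization, their squared norms are at most $\Delta N^2$, and each pair has Gram determinant at least 1. Hence distinct normalized vectors have inner products at most $1-\theta$ in absolute value. Assign one of them, $\mathbf u_i$, to each index, without repetition inside a group. With $c$ ranging over the groups, define
$$\mathbf{Fz}=\big((\mathbf y_c)_c,\ \nu\mathbf z\big),\qquad\mathbf y_c=\sum_{i\in c}z_i\mathbf u_i.$$
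The squared column norms are $1+\nu^2$, and $\|\mathbf F\|^2\le n/(kR)+\nu^2=o(n/(kL))$.

Let $S_2$ consist of the elements of $S$ that share a group with another element of $S$. For a uniform support, $\mathbb E|S_2|\le k/R$. Thus $|S_2|\le k\nu^2/L$ with probability at least $1-1/L$. Fix such an $S$. Then $\|\mathbf z_{S_2}\|_1\le\sqrt{k/L}\,\|\mathbf{Fz}\|$.

If a group $c$ contains exactly one element $l$ of $S$, taking the inner product with $\mathbf u_l$ gives
$$|z_l|\le\|\mathbf y_c\|+(1-\theta)\sum_{i\in c\setminus\{l\}}|z_i|.$$
Let $T_1$ be the part of $S^c$ in these groups, and let $T_2=S^c\setminus T_1$. For $\mathbf z$ supported on $I$, summing over such $l\in I$ and adding the bound on $S_2$ gives
$$\|\mathbf z_S\|_1\le\big(\sqrt{|S\cap I|}+\sqrt{k/L}\big)\|\mathbf{Fz}\|+(1-\theta)\|\mathbf z_{T_1}\|_1. \tag{10}$$
This proves the first property.

If $\mathbf{Fz}\in\mathcal K_S$, then (10) implies $\theta\|\mathbf z_{T_1}\|_1+\|\mathbf z_{T_2}\|_1\le3\sqrt k$. Therefore
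$$\|\nu\mathbf z_{S^c}\|_1\le3\sqrt{k/L},\qquad\sum_c\|\mathbf y_c\|\le\sqrt k+\|\mathbf z_{T_2}\|_1+\|\mathbf z_{S_2}\|_1\le5\sqrt k.$$
By (9), the block $\nu\mathbf z$ contributes $O(\sqrt k)$ to the width. For the other block, put $\lambda=\sqrt\Delta+\sqrt{2\ln R}=O(L^{1/4})$. Then
$$\sum_c\langle\mathbf g_c,\mathbf y_c\rangle\le5\lambda\sqrt k+\Big(\sum_c(\|\mathbf g_c\|-\lambda)_+^2\Big)^{1/2}.$$
By Gaussian concentration, each term of the last sum has mean at most $2/R$. There are $O(kR)$ terms, which proves the second property. ∎

In the next two proofs, $S$ is uniform and independent of the matrices. We prove success with high probability jointly over $S$ and the matrices. Markov's inequality then gives the statements of the theorems. Vectors indexed by a subset are extended by zero when necessary.

### 5.2. Normalized Basis Pursuit

Put $m_1=\lceil kL^{3/4}\rceil$ and $m_2=\lceil(2\gamma+\epsilon/2)kL\rceil$. Let $I=\{1,\dots,d-m_2\}$, and let $J$ be its complement.

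Take an independent Gaussian matrix $\mathbf G_1$ with $m_1$ rows. Append one row to $\mathbf G_1\mathbf F$ to equalize its column norms, and rescale to obtain a matrix $\mathbf A$ with unit columns. Let the rows of $\mathbf\Psi_0$ be an orthonormal basis of $\operatorname{range}(\mathbf\Phi_I)^\perp$, chosen as a function of $\mathbf\Phi_I$. With $^+$ denoting the pseudoinverse, set
$$\mathbf\Psi=\begin{bmatrix}n^{-2}\mathbf A_I\mathbf\Phi_I^+\\ \mathbf\Psi_0\end{bmatrix}. \tag{11}$$

**Proof of Theorem 2** For large $n$, the number of rows is $m_1+1+m_2\le(2\gamma+\epsilon)kL$. We have
$$\mathbf D=\begin{bmatrix}n^{-2}\mathbf A_I&n^{-2}\mathbf A_I\mathbf T\\ \mathbf 0&\mathbf G_2\end{bmatrix},\qquad\mathbf T=\mathbf\Phi_I^+\mathbf\Phi_J,\qquad\mathbf G_2=\mathbf\Psi_0\mathbf\Phi_J,$$
and $\mathbf G_2$ is Gaussian. Put $\delta=\epsilon/20$ and $\Gamma(\mathbf z)=\|\mathbf z_S\|_1-\|\mathbf z_{S^c}\|_1$. The following three facts hold with high probability.

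First, $\Gamma(\mathbf z)<0$ for every nonzero $\mathbf z\in\ker\mathbf A$. Indeed, by Lemma 8 and Theorem 4, $\ker\mathbf G_1$ contains no unit vector of $\mathcal K_S$.

Second, $(1+\delta)\|\mathbf z_{J\cap S}\|_1<\|\mathbf z_{J\setminus S}\|_1$ for every nonzero $\mathbf z_J\in\ker\mathbf G_2$. Indeed, $|J\cap S|\le(\gamma+o(1))k$. By (9), the unit vectors violating this inequality have squared width at most $(2\gamma(1+\delta)^2+o(1))kL$. This is at most $m_2-\epsilon kL/10$, so Theorem 4 applies.

Third, $\|\mathbf T\|\le n$, because the inverse Wishart formula gives $\mathbb E\|\mathbf T\|_F^2=|I||J|/(m_2-1)=o(n^2)$. Since $m_2\gg\ln n$, the weights then satisfy $w_i=n^{-2}$ on $I$ and $w_j=(1+o(1))\sqrt{m_2}$ uniformly on $J$.

Now let $\mathbf z\in\ker\mathbf D$ be nonzero. If $\mathbf z_J=\mathbf 0$, the first fact gives the null space criterion. Otherwise, $\mathbf z_I+\mathbf{Tz}_J\in\ker\mathbf A_I$, so
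$$\Gamma(\mathbf z_I)\le\|\mathbf{Tz}_J\|_1\le n^{3/2}\|\mathbf z_J\|_1.$$
Also $\mathbf z_J\in\ker\mathbf G_2$. Consequently,
$$\sum_{i\in S}w_i|z_i|-\sum_{i\notin S}w_i|z_i|\le\Big[n^{-1/2}-\Big(\frac\delta{2+\delta}-o(1)\Big)\sqrt{m_2}\Big]\|\mathbf z_J\|_1<0.$$
The criterion holds in both cases. ∎

### 5.3. Plain Basis Pursuit

For plain BP, we let the two sets of atoms share all the measurements.

**Proof of Theorem 3** Let $I=\{1,\dots,\lfloor d/3\rfloor\}$, let $J$ be its complement, and put $a=\sqrt{2/(1+\epsilon)}>1$. Take $m$ as in the theorem, so $m=o(d)$. With an independent Gaussian matrix $\mathbf G_1$ having $m$ rows, define
$$\mathbf\Psi_1=a\,\mathbf G_1\mathbf F_I\mathbf\Phi_I^+.$$

We first show that $\|\mathbf\Psi_1\|<1$ with high probability. We have $\mathbb E\|\mathbf G_1\mathbf F_I\|\le\|\mathbf F_I\|_F+\sqrt m\|\mathbf F_I\|$ (Halko et al., 2011, Proposition 10.1). Lemma 8 and concentration therefore give $\|\mathbf G_1\mathbf F_I\|^2\le(1+o(1))|I|$.

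Choose $\mathbf O$, independently of $\mathbf\Phi$, with $m$ orthonormal rows whose span contains the rows of $\mathbf G_1\mathbf F_I$. The inverse of $\mathbf O(\mathbf\Phi_I^T\mathbf\Phi_I)^{-1}\mathbf O^T$ is a standard $m\times m$ Wishart matrix with $d-|I|+m$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). By Theorem 4, its smallest eigenvalue is at least $(1-o(1))(d-|I|)$. Hence
$$\|\mathbf\Psi_1\|^2\le(1+o(1))\frac{a^2|I|}{d-|I|}<1.$$

As a function of $\mathbf\Phi_I$, choose $\mathbf\Psi_0$ with $m$ orthonormal rows such that $\mathbf\Psi_0\mathbf\Phi_I=\mathbf 0$. Set
$$\mathbf\Psi=\mathbf\Psi_1+(\mathbf I-\mathbf\Psi_1\mathbf\Psi_1^T)^{1/2}\mathbf\Psi_0,$$
using $\mathbf\Psi=\mathbf\Psi_0$ if $\|\mathbf\Psi_1\|\ge1$. The rows of $\mathbf\Psi$ are orthonormal, and $\mathbf\Psi$ depends only on $(\mathbf G_1,\mathbf\Phi_I)$. Thus $\mathbf G_2=\mathbf{\Psi\Phi}_J$ is Gaussian and independent of $\mathbf G_1$. With high probability,
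$$\mathbf{Dz}=[\mathbf G_1,\mathbf G_2]\begin{bmatrix}a\mathbf{Fz}_I\\ \mathbf z_J\end{bmatrix}.$$

Let $\mathcal T$ be the set of unit vectors $(a\mathbf{Fz}_I,\mathbf z_J)$ with $\|\mathbf z_{S^c}\|_1\le\|\mathbf z_S\|_1$. Since $\|\mathbf z_{J\cap S}\|_1\le\sqrt k$, each of them satisfies $\mathbf{Fz}_I\in\mathcal K_S$. Put $k_I=|S\cap I|$ and $k_J=k-k_I$. The first property in Lemma 8 and the Cauchy–Schwarz inequality give
$$\|\mathbf z_{J\setminus S}\|_1\le\sqrt{k_J}\|\mathbf z_J\|+\big(\sqrt{k_I}+\sqrt{k/L}\big)\|\mathbf{Fz}_I\|\le\sqrt{k_J+k_I/a^2}+\sqrt{k/L}.$$
With high probability, $k_I=(d/(3n)+o(1))k$. By (9) and the second property in Lemma 8,
$$\omega(\mathcal T)^2\le2L(k_J+k_I/a^2)+o(kL)\le\Big(2-\frac d{3n}+\frac\epsilon3+o(1)\Big)kL.$$
Theorem 4 shows that $\ker[\mathbf G_1,\mathbf G_2]$ misses $\mathcal T$ with high probability. Since $\mathbf F$ is injective, the null space criterion follows. ∎

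## References

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3(3):224–294, 2014.

A. Barvinok, S. J. Lee, and I. Novik. Explicit constructions of centrally symmetric $k$-neighborly polytopes and large strictly antipodal sets. *Discrete & Computational Geometry*, 49, 2013. arXiv:1203.6867.

V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6):805–849, 2012.

K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22(1):1–53, 2009.

D. Donoho and J. Tanner. Precise undersampling theorems. *Proceedings of the IEEE*, 98(6):913–924, 2010.

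J. Duarte-Carvajalino and G. Sapiro. Learning to sense sparse signals: Simultaneous sensing matrix and sparsifying dictionary optimization. *IEEE Transactions on Image Processing*, 18(7):1395–1408, 2009.

R. Dudeja, S. Sen, and Y. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. *arXiv:2208.02753*, 2022.

M. Elad. Optimized projections for compressed sensing. *IEEE Transactions on Signal Processing*, 55(12):5695–5702, 2007.

S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26(6):629–640, 2010.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, pages 84–106, 1988.

N. Halko, P. Martinsson, and J. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2):217–288, 2011.

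M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

H. Li and Z. Lin. Construction of incoherent dictionaries via direct Babel function minimization. In *ACML*, 2018.

Z. Lin, C. Lu, and H. Li. Optimized projections for compressed sensing via direct mutual coherence minimization. *Signal Processing*, 151:45–55, 2018.

N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete & Computational Geometry*, 36:273–281, 2006.

D. McLeish. Dependent central limit theorems and invariance principles. *Annals of Probability*, 2(4):620–628, 1974.

H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, and D. Donoho. Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices. *PNAS*, 110(4):1181–1186, 2013.

R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

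G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

*A projection criterion for Gaussian phase transitions in basis pursuit.* arXiv:2612.44452.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8):1025–1045, 2008.

J. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242, 2004.
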